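# A note on what the empirical singular value decomposition of an ARH(1) autocorrelation operator estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value decomposition of the unregularized operator $\mathcal D_n\mathcal C_n^{-1}$ has been proposed for estimating the autocorrelation operator $\rho$ of an ARH(1) process. We show that in infinite dimensions it estimates the innovation covariance operator instead. For Gaussian innovations with polynomially decaying spectrum, and every compact $\rho$, it yields an estimator of that covariance which has no tuning parameter and is strongly consistent in the trace norm. If the spectrum is regularly varying with index $-\alpha$, the squared singular values follow Lamperti's law of index $1/\alpha$. If $\rho$ is also smooth, the estimator is asymptotically normal, with exactly $\alpha$ times the variance obtained by observing the innovations.

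*Keywords:* Functional autoregression, innovation covariance, Lamperti law, singular value decomposition, strong consistency, trace norm

*2020 Mathematics Subject Classification:* Primary 62M10; 62R10. Secondary 60B20; 60G15

## 1. Introduction.

Functional data analysis treats each observation as a random element of a function space. Its second-order theory is presented by Horváth and Kokoszka [12] and Hsing and Eubank [13]. The basic model for serially dependent functional data is the autoregressive Hilbertian process of order one, or ARH(1) process, developed by Bosq [7].

The autocorrelation operator $\rho$ of this process is estimated from the empirical covariance and cross-covariance operators $\mathcal C_n$ and $\mathcal D_n$. We refer to [7] and to Hörmann and Kidziński [11] for consistency, to Mas [21] for asymptotic normality, and to Caponera and Panaretos [8] for rates. Minimax prediction bounds were recently obtained by Mas and Roche [22]. All these works regularize $\mathcal C_n$ before inverting it.

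Ruiz-Medina and Álvarez-Liébana [24] proposed to reverse the order. Their diagonal estimator first forms $T_n=\mathcal D_n\mathcal C_n^{-1}$, and then truncates the singular value decomposition (svd) of $T_n$. Up to its treatment of the last observation and a scalar factor, $T_n$ is also the operator of exact dynamic mode decomposition (Tu et al. [26]). This raises a question that does not seem to have been studied: what does the svd of $T_n$ estimate when the data are infinite-dimensional?

This paper proves that it does not estimate the svd of $\rho$. In fact, the convergence $T_n\to\rho$ stated in Proposition 1 of [24] fails. The decomposition nevertheless has a useful limit. Let $\Sigma$ be the covariance operator of the innovations, and let $h_n$ be the harmonic mean of the nonzero eigenvalues of $\mathcal C_n$. For Gaussian innovations with polynomially decaying spectrum, and any compact $\rho$,
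$$\|h_nT_nT_n^*-\Sigma\|_1\to0\quad\text{almost surely.}$$
Thus the left singular vectors recover the principal components of the unobserved innovations, although $T_n$ interpolates the sample and leaves essentially no residuals. We also obtain the asymptotic variance, and one formula for the leading, intermediate and bulk singular values. For Brownian innovations, the $j$th singular value is asymptotically $\cot\frac{(2j-1)\pi}{4n}$, whatever the compact operator $\rho$.

The closest earlier results concern independent observations. Kargin [14] describes the singular values of a least squares coefficient matrix when there are at least as many observations as predictors and the noise is independent of the design. Li, Pan and Yao [17] treat lagged autocovariance matrices of white noise. Our estimator is an operator-valued, zero-penalty analogue of the ridge estimator of a regression variance due to Liu, Zheng and Feng [18]. The factor $\alpha$ also appears in the risk of ridgeless kernel regression (Mallinar et al. [19]). Cheng [9] proves that Gram matrices of independent data with power-law spectrum have a free stable limit, and Biane (appendix to [4]) identifies the quotient of two free stable variables. We use both facts in Lemma 3. The main difficulty here is that the innovations also generate the design, which is inverted down to its smallest eigenvalue. Lemma 2 separates the two.

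Section 2 fixes notation and collects probabilistic tools. Section 3 gives the strong consistency result and shows the role of its assumptions. Section 4 gives the limit laws. All proofs are in Section 5.

## 2. Preliminaries.

Let $H$ be a real separable infinite-dimensional Hilbert space. We write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_2$ and $\|\cdot\|_1$ for the Hilbert–Schmidt and trace norms. Singular values $s_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $(x\otimes y)(f)=\langle x,f\rangle y$. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are nonrandom and do not depend on $n$.

Consider the stationary process
$$X_t=\rho(X_{t-1})+\varepsilon_t=\sum_{l\ge0}\rho^l(\varepsilon_{t-l}),\qquad t\in\mathbb Z.\tag{1}$$
Here $\|\rho^{k}\|<1$ for some $k$, so $\|\rho^l\|$ decays geometrically. The $\varepsilon_t$ are i.i.d. and centered, with $E\|\varepsilon_0\|^2<\infty$.

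**Assumption A1.** The law of $\varepsilon_0$ gives mass zero to every finite-dimensional affine subspace.

The covariance operator of $\varepsilon_0$ is then $\Sigma=\sum_{j\ge1}\sigma_jv_j\otimes v_j$, with orthonormal $v_j$ and $\sigma_1\ge\sigma_2\ge\dots>0$. Put $\tau_j=\sum_{i>j}\sigma_i$, and let $\Pi_j$ be the projection onto the span of $v_1,\dots,v_j$. For $n\ge2$, let
$$\mathcal C_n=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_t,\qquad \mathcal D_n=\frac1{n-1}\sum_{t=0}^{n-2}X_t\otimes X_{t+1}.$$
Conditioning on the past shows that the $X_t$ are almost surely (a.s.) linearly independent. So $\mathcal C_n$ has exactly $n$ positive eigenvalues $C_{n,1},\dots,C_{n,n}$. With $\mathcal C_n^{-1}$ its Moore–Penrose inverse, write the svd
$$T_n=\mathcal D_n\mathcal C_n^{-1}=\sum_{j=1}^n\widehat\rho_{n,j}\,\psi_{n,j}\otimes\widetilde\psi_{n,j},\qquad \widehat\rho_{n,1}\ge\widehat\rho_{n,2}\ge\cdots,\tag{2}$$
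and set $\widehat\rho_{n,j}=0$ for $j>n$. The diagonal estimator $\widehat\rho_{k_n}$ of [24] is the sum of the first $k_n$ terms of (2). Define
$$h_n=\Big(\frac1n\sum_{j=1}^nC_{n,j}^{-1}\Big)^{-1},\qquad \widehat\Sigma_n=h_nT_nT_n^*.\tag{3}$$

Let $u_0,\dots,u_{n-1}$ be the canonical basis of $\mathbb R^n$. For a sequence $(V_t)$ in $H$, the bold letter $\mathbf V$ denotes the map $\mathbb R^n\to H$ with columns $\mathbf Vu_t=V_t$. The map $\mathbf E$ has columns $\varepsilon_1,\dots,\varepsilon_n$. Put $G=\mathbf X^*\mathbf X$ and $\mathbf X^+=G^{-1}\mathbf X^*$. Let $S$ and $U$ both send $u_t$ to $u_{t+1}$ for $t<n-1$, with $Su_{n-1}=0$ and $Uu_{n-1}=u_0$. Then
$$T_n=\frac n{n-1}\,\mathbf XS\mathbf X^+,\qquad h_n=\frac1{\operatorname{tr}G^{-1}}.\tag{4}$$

The following self-normalized inequality will control the serial dependence.

**Theorem 1** (Abbasi-Yadkori, Pál and Szepesvári [1], Theorem 1). *Let $(\mathcal F_t)$ be a filtration. Suppose $Y_t\in H$ is $\mathcal F_t$-measurable, and $\zeta_t$ is standard normal, $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Put $\zeta=(\zeta_0,\dots,\zeta_{n-1})^\top$. For $\lambda,x>0$, with probability at least $1-e^{-x}$,*
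$$\zeta^\top\mathbf Y^*\mathbf Y(\mathbf Y^*\mathbf Y+\lambda I)^{-1}\zeta\le\ln\det(I+\mathbf Y^*\mathbf Y/\lambda)+2x.$$

The statement in [1] is finite-dimensional. It extends to $H$ by projection, since both sides are continuous in the matrix $\mathbf Y^*\mathbf Y$.

We also need some standard Gaussian estimates. Part (c) follows an argument of Bartlett et al. [2]. A random matrix $A$ is called *invariant* if $OAO^\top$ has the law of $A$ for every orthogonal $O$.

**Lemma 1.** *There is an absolute constant $c_0$ such that, for every $x>0$:*

*(a) If $\mathbf V$ has $m$ independent $\mathcal N(0,M)$ columns in a Hilbert space, then, with probability at least $1-2e^{-x}$,*
$$\sup_{\|a\|=1}\Big|\|\mathbf Va\|-\sqrt{\operatorname{tr}M}\Big|\le c_0\sqrt{(m+x)\|M\|}.$$

*(b) If $A\succeq0$ is an invariant $n\times n$ matrix and $\mathcal V\subset\mathbb R^n$ is a fixed subspace of dimension $m$, then, with probability at least $1-4e^{-x}$,*
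$$\sup_{a\in\mathcal V,\ \|a\|=1}\Big|\sqrt{a^\top Aa}-\sqrt{\operatorname{tr}A/n}\Big|\le2c_0\sqrt{(m+x)\|A\|/n}.$$

*(c) Suppose $\sup_jj\sigma_j/\tau_j<\infty$. If $m=n$ in (a), and $\sigma_{j+n}\le\lambda_j(M)\le\sigma_j$ for all $j$, then, with probability at least $1-4e^{-n}$,*
$$\|(\mathbf V^*\mathbf V)^{-1}\|\lesssim1/\tau_n,\qquad\operatorname{tr}(\mathbf V^*\mathbf V)^{-1}\asymp n/\tau_n.$$
*The constants do not depend on $M$.*

## 3. Strong consistency for the innovation covariance in the trace norm

The first result needs no distributional assumption beyond A1.

**Proposition 1.** *Under Assumption A1, a.s., for every fixed $j$, $\widehat\rho_{n,j}\to\infty$ and $\psi_{n,j}\to0$ weakly. For every choice of $1\le k_n\le n$,*
$$\|\widehat\rho_{k_n}-\rho\|\to\infty\qquad\text{and}\qquad\widehat\rho_{k_n}(X_{n-1})=0.$$

Assumption A1 is compatible with the hypotheses of Proposition 1 of [24]. For example, take $\rho=0$, a slowly growing $k_n$, and $\varepsilon_t=\sum_jj^{-1}\zeta_{t,j}v_j$, where $(v_j)$ is an orthonormal basis and the $\zeta_{t,j}$ are independent and uniform on $[-1,1]$. That proposition is therefore false as stated. The bound $\widehat\rho_{n,1}\le1$ assumed in Theorem 3 of [24] also fails for large $n$.

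Another generalized inverse would not help. Every bounded solution of $T\mathcal C_n=\mathcal D_n$ agrees with $T_n$ on the span of the sample, so its singular values are at least those of $T_n$. These remarks do not concern Bosq's truncated estimator, which is also studied in [24].

We now identify the limit of the rescaled svd.

**Assumption A2.** The innovations are Gaussian and $\Sigma$ has infinite rank. This implies A1.

**Assumption A3.** The operator $\rho$ is compact. Its singular values are denoted by $\rho_j$ and its right singular vectors by $\psi_j$.

**Assumption A4.** $K=\sup_jj\sigma_j/\tau_j<\infty$.

Assumption A4 holds whenever $\inf_j\sigma_{2j}/\sigma_j>0$, for instance if $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1$. It allows repeated eigenvalues. Since $\tau_{j-1}\le(1+K/j)\tau_j$, it gives $\tau_i\le(j/i)^K\tau_j$ for $1\le i\le j$. Hence, with $\gamma=K+1$,
$$\tau_i+n\sigma_i\lesssim(n/i)^\gamma\tau_n,\qquad1\le i\le n.\tag{5}$$

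Fix any $\gamma>1$ satisfying (5), and fix $0<p\le1/\gamma$. Nonrandom sequences $m=m_n\in\mathbb N$ and $\eta=\eta_n>0$ are called *admissible* if
$$\frac m{\ln n}\to\infty,\qquad\rho_{m+1}\Big(\frac nm\Big)^{\gamma/2}\lesssim\eta\to0,\qquad N:=m\Big(\frac nm\Big)^{\gamma p/2}\eta^{-p}=o(n).\tag{6}$$
Then $m\le N$ for large $n$. These sequences are used only in the analysis.

Given a fixed finite-dimensional $F_0\subset H$, let $F=F_0+\operatorname{span}\{v_j,\psi_j:j\le m\}$. Its dimension is at most $3m$ for large $n$. Define
$$\xi_t=E\big[\varepsilon_t\mid\langle\varepsilon_t,f\rangle,\ f\in F\big],\qquad W_t=\varepsilon_t-\xi_t,\qquad B=(\mathbf W^*\mathbf W)^{-1},\qquad e_f=\mathbf E^*f.$$
The sequences $(\xi_t)$ and $(W_t)$ are independent Gaussian white noises, and $W_t\perp F$. In particular, $B$ is independent of $(e_f)_{f\in F}$. The next lemma allows us to replace $G^{-1}$ by $B$.

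**Lemma 2.** *Under Assumptions A2–A4, let $(m,\eta)$ be admissible. Then, a.s., for all large $n$:*

*(i) $\|G^{-1}\|+\|B\|\lesssim1/\tau_n$, $\ \operatorname{tr}B\asymp n/\tau_n$, and $h_n\operatorname{tr}B=1+O(\eta+N/n)$.*

*(ii) There is a positive definite $\widetilde G$ with $\operatorname{rank}(\widetilde G-B^{-1})\lesssim N$, such that $a^\top Ga=(1+O(\eta))\,a^\top\widetilde Ga$ uniformly in $a\in\mathbb R^n$.*

*(iii) Uniformly over $f\in F$ with $\langle\Sigma f,f\rangle=1$,*
$$|e_f^\top(G^{-1}-B)e_f|\lesssim\frac{n\eta+N}{\tau_n},\qquad\|(G^{-1}-B)e_f\|^2\lesssim\frac{n\eta^2+N}{\tau_n^2},\tag{7}$$
$$h_n\,e_f^\top G^{-1}e_f=1+O\big(\eta+N/n+\sqrt{m/n}\big).\tag{8}$$

**Theorem 2.** *Under Assumptions A2–A4, a.s., $h_n\asymp\tau_n/n$ for large $n$, and*
$$\|\widehat\Sigma_n-\Sigma\|_1\to0.\tag{9}$$
*Consequently, a.s.:*

*(i) $\sum_{j\ge1}|h_n\widehat\rho_{n,j}^{\,2}-\sigma_j|\to0$.*

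*(ii) $|\langle\widetilde\psi_{n,j},v_j\rangle|\to1$ whenever $\sigma_j$ is a simple eigenvalue.*

*(iii) $\|h_n\widehat\rho_{k_n}\widehat\rho_{k_n}^{\,*}-\Sigma\|_1\to0$ for every truncation sequence $k_n\to\infty$.*

No rate of decay of the $\rho_j$ is assumed, nor any relation between $\rho$ and $\Sigma$. Neither A3 nor A4 can simply be removed.

**Proposition 2.** *Let Assumption A2 hold.*

*(i) If A4 holds and $\rho=rI$ with $|r|<1$, then $\|\widehat\Sigma_n-\Sigma/(1+r^2)\|_1\to0$ a.s.*

*(ii) If $\rho=0$ and $\sigma_j=2^{-j}$, then $\liminf_nP\big(\langle\widehat\Sigma_nv_1,v_1\rangle>2\sigma_1\big)>0$.*

## 4. Limit laws for the empirical singular values

In this section A4 is strengthened to regular variation.

**Assumption A5.** For some $\alpha>1$ and every $t>0$, $\sigma_{\lfloor tn\rfloor}/\sigma_n\to t^{-\alpha}$.

We use the following standard consequences (see [6], Chapter 1). The convergence is locally uniform in $t$, and $\tau_n\sim n\sigma_n/(\alpha-1)$. Also, $(j/i)^{\gamma'}\lesssim\sigma_i/\sigma_j\lesssim(j/i)^\gamma$ for $i\le j$ and $\gamma'<\alpha<\gamma$. Thus A4 holds, and (5) holds for every $\gamma>\alpha$.

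Put $c_\alpha=(\pi/\alpha)/\sin(\pi/\alpha)$. Let $\mu_\alpha$ be the law of the ratio of two independent positive $1/\alpha$-stable variables, known as Lamperti's law [15]. Its density is
$$\frac{\sin(\pi/\alpha)}\pi\,\frac{x^{1/\alpha-1}}{x^{2/\alpha}+2x^{1/\alpha}\cos(\pi/\alpha)+1},\qquad x>0.\tag{10}$$
We first consider the normalized Gram matrix of the innovations,
$$\Gamma_n=(n\sigma_n)^{-1}\big(\langle\varepsilon_s,\varepsilon_t\rangle\big)_{0\le s,t<n}.$$

**Lemma 3.** *Under Assumptions A2 and A5, a.s.:*

*(i) The eigenvalue distribution of $\Gamma_n$ converges weakly to a law $\nu$ supported away from zero, with $\int x^{-1}d\nu=c_\alpha^{-\alpha}$ and $\int x^{-2}d\nu=\alpha c_\alpha^{-2\alpha}$.*

*(ii) The eigenvalue distribution of $\Gamma_n^{-1/2}U^\top\Gamma_nU\Gamma_n^{-1/2}$ converges weakly to $\mu_\alpha$.*

The law $\nu$ is free stable. For $\sigma_j=j^{-\alpha}$, the convergence in (i) is contained in Proposition 2 of [9].

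**Theorem 3.** *Under Assumptions A2, A3 and A5, a.s., $h_n/\sigma_n\to c_\alpha^\alpha$, and the empirical distribution of $\widehat\rho_{n,1}^{\,2},\dots,\widehat\rho_{n,n}^{\,2}$ converges weakly to $\mu_\alpha$. Moreover, for every $\delta\in(0,1)$, a.s.,*
$$\widehat\rho_{n,j}^{\,2}=(1+o(1))\,\frac{\sigma_j}{\sigma_n}\left(\frac jn\cdot\frac{\sin\frac{\pi(n-j)}{\alpha n}}{\sin\frac{\pi j}{\alpha n}}\right)^{\alpha}\quad\text{uniformly in }1\le j\le(1-\delta)n.\tag{11}$$

If the innovations are standard Brownian motions on $[0,1]$, then $\sigma_j=\pi^{-2}(j-\frac12)^{-2}$. Theorem 3 gives
$$h_n\sim\frac1{4n^2},\qquad\widehat\rho_{n,j}\sim\cot\frac{(2j-1)\pi}{4n},$$
uniformly in the same range. In particular, the singular values have a half-Cauchy limiting distribution.

The last result gives the fluctuations of the estimator.

**Theorem 4.** *Under Assumptions A2, A3 and A5, suppose that $\rho_j=O(j^{-b})$ for some $b>1+\alpha/2$. Then the finite-dimensional distributions of*
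$$\sqrt n\,\langle(\widehat\Sigma_n-\Sigma)f,f\rangle,\qquad f\in H,$$
*converge to those of a centered Gaussian family with covariance $2\alpha\langle\Sigma f,f'\rangle^2$. For every simple eigenvalue $\sigma_j$,*
$$\sqrt n\,(h_n\widehat\rho_{n,j}^{\,2}-\sigma_j)\to\mathcal N(0,2\alpha\sigma_j^2)\quad\text{in distribution.}$$

The empirical covariance of the unobserved innovations has the same limits with $\alpha$ replaced by $1$. So the asymptotic efficiency of $\widehat\Sigma_n$ relative to it is $1/\alpha$. By (11),
$$\widehat\rho_{n,\lfloor n/3\rfloor}^{\,2}\to\Big(2\cos\frac\pi{3\alpha}\Big)^\alpha\quad\text{a.s.}$$
This limit is strictly increasing in $\alpha$. The svd therefore also estimates $\alpha$, and gives asymptotic confidence intervals for the $\sigma_j$.

Theorems 2–4 are proved only for Gaussian innovations. We do not claim that the condition on $b$ is optimal.

## 5. Proofs of the results

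### Proof of Lemma 1

**(a)** For a fixed unit vector $a$, $\mathbf Va$ is $\mathcal N(0,M)$. By Lemma 1 of [16], with probability at least $1-2e^{-y}$,
$$\big|\|\mathbf Va\|^2-\operatorname{tr}M\big|\le2\sqrt{y\|M\|\operatorname{tr}M}+2y\|M\|.$$
Take $y=x+m\ln9$ and a $1/4$-net of the unit sphere with at most $9^m$ points. This bounds $\|\mathbf V^*\mathbf V-(\operatorname{tr}M)I\|$ by twice the right-hand side. Now use $|s-t|\le\min\{|s^2-t^2|/t,\ |s^2-t^2|^{1/2}\}$ with $t=\sqrt{\operatorname{tr}M}$.

**(b)** By invariance, we may take $A$ fixed and $\mathcal V$ equal to the range of a standard Gaussian $n\times m$ matrix $Z$. For $\|w\|=1$ and $a=Zw/\|Zw\|$,
$$\big|\sqrt n\,\|A^{1/2}a\|-\|A^{1/2}Zw\|\big|\le\|A\|^{1/2}\big|\sqrt n-\|Zw\|\big|.$$
Apply (a) to $Z$ and to $A^{1/2}Z$.

**(c)** For an integer $L\ge1$, project the columns onto the eigenvectors of $M$ of index greater than $Ln$. The resulting covariance has trace at least $\tau_{(L+1)n}$, and norm at most $\sigma_{Ln}\le K2^K\tau_{(L+1)n}/(Ln)$. For $L$ large in terms of $K$, part (a) with $x=n$ gives
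$$\inf_{\|a\|=1}\|\mathbf Va\|^2\ge\tfrac14\tau_{(L+1)n}\gtrsim\tau_n.$$
Next project onto the eigenvectors of index greater than $\lfloor n/2\rfloor$. By (a) and (5), the projected map has squared norm $O(\tau_n)$. So at least $n/2$ eigenvalues of $\mathbf V^*\mathbf V$ are $O(\tau_n)$. Both assertions follow. ∎

### Proof of Proposition 1

By (4), $T_nX_t=\frac n{n-1}X_{t+1}$ for $0\le t\le n-2$, and $T_nX_{n-1}=0$. Since $\widehat\rho_{k_n}$ is $T_n$ followed by a projection, $\widehat\rho_{k_n}(X_{n-1})=0$.

By the ergodic theorem, on an event of probability one,
$$\frac1n\sum_{t=0}^{n-1}\varepsilon_{t+1}\otimes\varepsilon_{t+1}\to\Sigma,\qquad\frac1n\sum_{t=0}^{n-1}X_t\otimes\varepsilon_{t+1}\to0$$
in Hilbert–Schmidt norm. Work on this event, and suppose that $\widehat\rho_{n,j}$ is bounded along a subsequence.

Choose a unit vector $f_n\in\operatorname{span}\{v_1,\dots,v_j\}$ orthogonal to $\widetilde\psi_{n,1},\dots,\widetilde\psi_{n,j-1}$. Then $g_n=\frac{n-1}nT_n^*f_n$ is bounded along the subsequence, and $\langle X_t,g_n\rangle=\langle X_{t+1},f_n\rangle$ for $0\le t\le n-2$. Along a further subsequence, $f_n\to f$ in norm and $g_n\to g$ weakly. Hence
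$$\langle\varepsilon_{t+1},f\rangle=\langle X_t,g-\rho^*f\rangle\qquad\text{for all }t\ge0.$$
Multiplying by $\langle\varepsilon_{t+1},f\rangle$ and averaging gives $\langle\Sigma f,f\rangle=0$. This contradicts $\langle\Sigma f,f\rangle\ge\sigma_j$.

Thus $\widehat\rho_{n,j}\to\infty$, and $\|\widehat\rho_{k_n}-\rho\|\ge\widehat\rho_{n,1}-\|\rho\|\to\infty$. Finally, $\psi_{n,j}$ lies in the span of the sample, and $|\langle\psi_{n,j},X_t\rangle|\le2\|X_{t+1}\|/\widehat\rho_{n,j}\to0$ for each $t\ge0$. This proves the weak convergence. ∎

### Proof of Lemma 2

Each estimate below fails with probability $O(e^{-m})$. By (6) and the Borel–Cantelli lemma, all of them hold a.s. for large $n$.

*Step 1: $\mathbf X$ is close to a white noise plus an independent map of small rank.* Write
$$X_t=Y_t+W_t+\Delta_t,\qquad Y_t=\sum_{l\ge0}\rho^l\xi_{t-l},\qquad\Delta_t=\sum_{l\ge1}\rho^lW_{t-l}.$$
The covariances satisfy $\Sigma_\xi+\Sigma_W=\Sigma$ and $\operatorname{rank}\Sigma_\xi\le3m$. Since $W_t\perp F$, we also have $\Sigma_W\preceq(I-\Pi_m)\Sigma(I-\Pi_m)$.

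Let $\mathbf W^{(l)}$ and $\boldsymbol\xi^{(l)}$ have columns $W_{t-l}$ and $\xi_{t-l}$. The second map is $\Sigma_\xi^{1/2}$ composed with a standard Gaussian matrix having at most $3m$ rows. Lemma 1(a), with $x=n+l$, gives simultaneously for all $l\ge0$
$$\|\mathbf W^{(l)}\|^2\lesssim(1+l)(\tau_m+n\sigma_m),\qquad s_j(\boldsymbol\xi^{(l)})^2\lesssim(1+l)\,n\sigma_j\mathbf 1_{j\le3m}.$$
The norm of $\rho$ on $F^\perp$ is at most $\rho_{m+1}$. By (5) and (6),
$$\|\boldsymbol\Delta\|\le\rho_{m+1}\sum_{l\ge1}\|\rho^{l-1}\|\,\|\mathbf W^{(l)}\|\lesssim\eta\sqrt{\tau_n}.$$

Put $\lambda=\eta^2\tau_n$. For $p\le1$, the functional $M\mapsto\sum_js_j(M)^p$ is subadditive [23], and $\ln(1+s^2)\le(2/p)s^p$. Since $\mathbf Y=\sum_l\rho^l\boldsymbol\xi^{(l)}$,
$$\begin{aligned}\ln\det(I+\mathbf Y^*\mathbf Y/\lambda)&\lesssim\lambda^{-p/2}\sum_{l\ge0}\|\rho^l\|^p(1+l)^{p/2}\sum_{j\le3m}(n\sigma_j)^{p/2}\\&\lesssim\eta^{-p}\sum_{j\le3m}(n/j)^{\gamma p/2}\lesssim N.\end{aligned}\tag{12}$$
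Let $\mathcal R\subset\mathbb R^n$ be spanned by the eigenvectors of $\mathbf Y^*\mathbf Y$ with eigenvalue greater than $\lambda$. Let $P_{\mathcal R}$ be the projection onto it, and put $\widetilde{\mathbf X}=\mathbf YP_{\mathcal R}+\mathbf W$. Then
$$\dim\mathcal R\lesssim N,\qquad\|\mathbf X-\widetilde{\mathbf X}\|\le\sqrt\lambda+\|\boldsymbol\Delta\|\lesssim\eta\sqrt{\tau_n}.\tag{13}$$

*Step 2: the future innovations are almost orthogonal to $\mathcal R$.* Equip $F$ with the form $\langle\Sigma f,f'\rangle$, and factor out its null space, on which $e_f=0$. In an orthonormal basis of the quotient, $f\mapsto e_f$ is a standard Gaussian matrix with at most $3m$ columns.

The vector $Y_t$ depends only on $(\varepsilon_s)_{s\le t}$, whereas the coordinate $t$ of $e_f$ is $\langle\varepsilon_{t+1},f\rangle$. So Theorem 1 applies with $\zeta=e_f$ whenever $\langle\Sigma f,f\rangle=1$. Use it on a $1/2$-net of this sphere with at most $5^{3m}$ points, taking $x=m+3m\ln5$. Since $P_{\mathcal R}\preceq2\mathbf Y^*\mathbf Y(\mathbf Y^*\mathbf Y+\lambda I)^{-1}$, (12) gives the first bound in
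$$\|P_{\mathcal R}e_f\|^2\lesssim N,\qquad\|e_f\|^2\lesssim n,\tag{14}$$
uniformly on the sphere. The second bound follows from Lemma 1(a).

*Step 3: proof of (i) and (ii).* Let $Q$ be the projection onto the orthogonal complement of the range of $\mathbf YP_{\mathcal R}$, and put $A=(\mathbf W^*Q\mathbf W)^{-1}$. Condition on the sequence $(\xi_t)$. This fixes $\mathcal R$, $Q$ and the vectors $e_f$, $f\in F$, and leaves the law of $\mathbf W$ unchanged.

For large $n$ we have $\dim\mathcal R+3m\le n$. By interlacing, the $j$th eigenvalues of $\Sigma_W$ and of $Q\Sigma_WQ$ lie in $[\sigma_{j+n},\sigma_j]$. Lemma 1(c) gives $\|A\|\lesssim1/\tau_n$ and $\operatorname{tr}B\asymp n/\tau_n$.

Put $\widetilde G=\widetilde{\mathbf X}^*\widetilde{\mathbf X}$. Since $Q\widetilde{\mathbf X}=Q\mathbf W$,
$$\widetilde G=A^{-1}+\widetilde{\mathbf X}^*(I-Q)\widetilde{\mathbf X},\qquad B^{-1}=A^{-1}+\mathbf W^*(I-Q)\mathbf W.$$
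So $\widetilde G-B^{-1}$ has rank $O(N)$. Moreover, $A-\widetilde G^{-1}$ and $A-B$ are positive semidefinite, with rank $O(N)$ and norm $O(1/\tau_n)$.

We have $\|\widetilde{\mathbf X}a\|^2\ge a^\top A^{-1}a\gtrsim\tau_n\|a\|^2$, so (13) proves (ii). In turn, (ii) gives
$$\|G^{-1}-\widetilde G^{-1}\|\lesssim\eta/\tau_n.\tag{15}$$
Hence $|\operatorname{tr}G^{-1}-\operatorname{tr}B|\lesssim(n\eta+N)/\tau_n$, and (i) follows.

*Step 4: proof of (iii).* Conditionally on $(\xi_t)$, the matrices $B$ and $A-B$ are invariant. Apply Lemma 1(b) to each, with $x=m$, on the subspace $\mathcal V=\mathcal R+\{e_f:f\in F\}$ of dimension $O(N)$. Write $\beta=\operatorname{tr}B/n\asymp1/\tau_n$, and let $e=e_f$ with $\langle\Sigma f,f\rangle=1$. Using (14) and polarization, we obtain
$$e^\top(A-B)e\lesssim\beta N,\qquad|a^\top Ba'-\beta a^\top a'|\lesssim\beta\sqrt{N/n}\,\|a\|\|a'\|\quad(a,a'\in\mathcal V).\tag{16}$$

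Let $w$ be the projection of $e$ onto $\mathcal R$ for the inner product defined by $B$. By (14) and (16),
$$\tfrac12\beta\|w\|^2\le w^\top Bw=w^\top Be\lesssim\beta\|w\|\big(\|P_{\mathcal R}e\|+\sqrt{N/n}\,\|e\|\big)\lesssim\beta\sqrt N\,\|w\|.$$
Thus $w^\top Bw\lesssim\beta N$. The vector $a=B(e-w)$ is orthogonal to $\mathcal R$, so $\widetilde{\mathbf X}a=\mathbf Wa$. Therefore
$$e^\top\widetilde G^{-1}e\ge2a^\top e-a^\top\widetilde Ga=2a^\top e-a^\top B^{-1}a=e^\top Be-w^\top Bw.$$
Altogether,
$$e^\top Be-O(\beta N)\le e^\top\widetilde G^{-1}e\le e^\top Ae\le e^\top Be+O(\beta N).$$
With (15), this proves the first bound in (7). For the second, apply $\|De\|^2\le\|D\|\,e^\top De$ to $D=A-B$ and $D=A-\widetilde G^{-1}$, and use (15) again.

Finally, condition on $B$ and apply Lemma 1(a) to $f\mapsto B^{1/2}e_f$, with $x=m$. This gives $e^\top Be=(1+O(\sqrt{m/n}))\operatorname{tr}B$, uniformly in $f$. Together with (i) and (7), it proves (8). ∎

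### Proof of Theorem 2

We first construct admissible sequences. Given any nonrandom integers $1\le\ell_n=o(n)$, put
$$\delta_n=\max\big\{\sqrt{\ell_n/n},\ \rho_{\lceil\sqrt n\rceil}^{1/\gamma}\big\},\qquad m=\lceil n\delta_n\rceil,\qquad\eta=\delta_n^{1/4},\qquad p=1/\gamma.\tag{17}$$
Compactness of $\rho$ gives $\delta_n\to0$. For large $n$, we have $m\ge\sqrt n$, $\ \rho_{m+1}(n/m)^{\gamma/2}\le\delta_n^{\gamma/2}\le\eta$, and $N/n\lesssim\delta_n^{1/4}$. So (6) holds, and also $m/\ell_n\to\infty$.

Here we take $\ell_n=1$. Lemma 2(i) gives $h_n\asymp\tau_n/n$ and $h_n\|\mathbf X^+\|^2\lesssim1/n$. By (1), $\mathbf XS=\mathbf E+\rho\mathbf X-X_nu_{n-1}^\top$. Hence, with $J_n=\sqrt{h_n}\,\mathbf E\mathbf X^+$,
$$\frac{n-1}n\sqrt{h_n}\,T_n=J_n+\sqrt{h_n}\,\rho\mathbf X\mathbf X^+-\sqrt{h_n}\,X_nu_{n-1}^\top\mathbf X^+.\tag{18}$$
The operator $\mathbf X\mathbf X^+$ is a projection of rank $n$. So the last two terms have squared Hilbert–Schmidt norms $O(\tau_n)$ and $O(\|X_n\|^2/n)$. Both tend to zero a.s.

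We have $\|J_n^*f\|^2=h_ne_f^\top G^{-1}e_f$. By (8), $\Pi_kJ_nJ_n^*\Pi_k\to\Pi_k\Sigma\Pi_k$ a.s. for each fixed $k$. By the law of large numbers,
$$\|(I-\Pi_k)J_n\|_2^2\lesssim\frac1n\sum_{t=1}^n\|(I-\Pi_k)\varepsilon_t\|^2\to\tau_k\quad\text{a.s.},$$
with a constant independent of $k$. Use the inequality
$$\|M_1M_1^*-M_2M_2^*\|_1\le\|M_1-M_2\|_2\,(\|M_1\|_2+\|M_2\|_2),\tag{19}$$
and let $n\to\infty$ and then $k\to\infty$. This proves (9).

The operator $\widehat\Sigma_n$ has eigenvalues $h_n\widehat\rho_{n,j}^{\,2}$ and eigenvectors $\widetilde\psi_{n,j}$. Lidskii's inequality $\sum_j|\lambda_j(\widehat\Sigma_n)-\sigma_j|\le\|\widehat\Sigma_n-\Sigma\|_1$ gives (i). Continuity of isolated eigenprojections gives (ii). Finally, (i) implies $\sum_{j>k_n}h_n\widehat\rho_{n,j}^{\,2}\to0$, which gives (iii). ∎

### Proof of Proposition 2

**(i)** Put $X_0'=\sqrt{1-r^2}\,X_0$ and $X_t'=\varepsilon_t$ for $t\ge1$. This is a Gaussian white noise with covariance $\Sigma$. Primes denote the objects built from it, to which Theorem 2 applies.

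We have $\mathbf X'=\mathbf XM$, where $Mu_0=\sqrt{1-r^2}\,u_0$ and $Mu_t=u_t-ru_{t-1}$ for $t\ge1$. So $G^{-1}=M(G')^{-1}M^\top$. Apply Lemma 1(b) to $(G')^{-1}$ and each row of $M$, with $x=\sqrt n$. Since $h_n'\|(G')^{-1}\|\lesssim1/n$, we get
$$h_n'/h_n=(1+o(1))\,\|M\|_2^2/n\to1+r^2\quad\text{a.s.}$$

The operators $T_n$ and $T_n'$ agree on $X_1',\dots,X_{n-2}'$, and both vanish on the orthogonal complement of the sample. Their values at $X_0'$ and $X_{n-1}'$ give
$$h_n'\|T_n-T_n'\|_2^2\lesssim\frac1n\|(T_n-T_n')\mathbf X'\|_2^2\lesssim\frac{\|X_1\|^2+\|\varepsilon_1\|^2+\|X_{n-1}\|^2}n\to0\quad\text{a.s.}$$
The claim follows from (19).

**(ii)** Write $G=\sum_j\sigma_jz_jz_j^\top$, with independent standard normal $z_j\in\mathbb R^n$. Testing $G$ on a unit vector orthogonal to $z_1,\dots,z_{n-1}$ gives $E\lambda_n(G)\le\tau_{n-1}=2^{1-n}$.

Keeping only the first $n$ terms of $G$ gives $\operatorname{tr}G^{-1}\le\sum_{j\le n}\sigma_j^{-1}d_j^{-2}$. Here $d_j$ is the distance from $z_j$ to the span of the other $n-1$ vectors, and has the law of $|\mathcal N(0,1)|$. Hence $E(\operatorname{tr}G^{-1})^{1/4}\lesssim2^{n/4}$. By Markov's inequality, there is $c>0$ such that $P(h_n/\lambda_n(G)\ge c)\ge1/2$ for all $n$.

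Let $a$ be uniform among the unit eigenvectors of $G$ for $\lambda_n(G)$. By (4),
$$\langle\widehat\Sigma_nv_1,v_1\rangle\ge\sigma_1\frac{h_n}{\lambda_n(G)}\,(z_1^\top Sa)^2.$$
Given $z_1$, the law of $G$ is invariant under the orthogonal maps that fix $z_1$. So, given $z_1$, $a^\top z_1$ and the spectrum of $G$, the component of $a$ orthogonal to $z_1$ has uniform direction. In probability,
$$(a^\top z_1)^2\le\lambda_n(G)/\sigma_1\to0,\qquad\|S^\top z_1\|^2/n\to1,\qquad z_1^\top Sz_1/n\to0.$$
Hence the conditional law of $z_1^\top Sa$ converges in probability to $\mathcal N(0,1)$. The lower limit in (ii) is therefore at least $\frac12P(\chi_1^2>2/c)$. ∎

### Proof of Lemma 3

**(i)** Write $\Gamma_n=n^{-1}\sum_j(\sigma_j/\sigma_n)z_jz_j^\top$, with independent standard normal $z_j\in\mathbb R^n$.

We use the Marchenko–Pastur theorem [20, 25] in the following form. Let $t_{n,j}\ge0$ be bounded weights such that $n^{-1}\sum_j\delta_{t_{n,j}}$ converges weakly to a finite measure $\Theta$. Then, for $s>0$, the normalized trace of $(n^{-1}\sum_jt_{n,j}z_jz_j^\top+sI)^{-1}$ converges a.s. to the positive root $g$ of $1=sg+\int\frac{tg}{1+tg}\,\Theta(dt)$.

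Fix an integer $L\ge2$ and keep the terms with $n/L<j\le Ln$. By A5, the equation becomes
$$1=sg+\int_{1/L}^L\frac g{t^\alpha+g}\,dt.$$
The terms with $j\le n/L$ have total rank at most $n/L$. By Lemma 1(a), those with $j>Ln$ have total norm $O(L^{1-\alpha})$ for large $n$, uniformly in $L$. Restoring both groups changes the normalized trace by at most $1/(Ls)+O(L^{1-\alpha}/s^2)$.

Letting $L\to\infty$, we find that $n^{-1}\operatorname{tr}(\Gamma_n+sI)^{-1}\to g(s)$ a.s., where
$$1=sg+c_\alpha g^{1/\alpha}.\tag{20}$$
Since $sg(s)\to1$ as $s\to\infty$, the eigenvalue distributions converge to a probability law $\nu$ with $g(s)=\int(x+s)^{-1}d\nu$. By Lemma 1(c), the spectrum of $\Gamma_n$ is a.s. eventually bounded away from zero. Equation (20) and its derivative at $s=0$ give $g(0)=c_\alpha^{-\alpha}$ and $-g'(0)=\alpha g(0)^2$. These are the two stated moments.

**(ii)** For positive definite $M$, let $\kappa_M(x)$ be the number of eigenvalues of $M^{-1/2}U^\top MUM^{-1/2}$ greater than $x$. This is the number of positive eigenvalues of $U^\top MU-xM$. Therefore
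$$|\kappa_M(x)-\kappa_{M'}(x)|\le2\operatorname{rank}(M-M').\tag{21}$$

Let $M_n$ be obtained from $\Gamma_n$ by replacing each eigenvalue $x$ by $\min(x,L)$. Then $\operatorname{rank}(\Gamma_n-M_n)\le n(\nu[L,\infty)+o(1))$. The matrix $M_n$ is invariant, and eventually it and its inverse have bounded norm. Its eigenvalue distribution converges to the corresponding truncation $\nu_L$ of $\nu$.

We now use asymptotic freeness for the orthogonal group ([10], Section 5). If two norm-bounded families of matrices converge in $*$-moments, conjugating one by a Haar orthogonal matrix makes them asymptotically free. Normalized traces of words have variance $O(n^{-2})$, so the convergence is almost sure. Apply this to $(M_n,M_n^{-1})$ and $U$, conditionally on the spectrum of $M_n$.

Since $\operatorname{tr}U^k=0$ for $0<|k|<n$, the limit of $U$ is a Haar unitary. Conjugation by a free Haar unitary produces a free copy. So $U^\top M_nU$ and $M_n^{-1}$ are asymptotically free. The eigenvalue distribution of $M_n^{-1/2}U^\top M_nUM_n^{-1/2}$ therefore converges a.s. to $\nu_L\boxtimes\check\nu_L$, where the check denotes the image under $x\mapsto1/x$. Free multiplicative convolution is weakly continuous on probability laws on $(0,\infty)$ [5]. By (21), letting $L\to\infty$ shows that the limit in (ii) is $\mu=\nu\boxtimes\check\nu$.

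It remains to identify $\mu$ (compare the appendix to [4], and [3]). For a probability law $\omega$ on $(0,\infty)$, put
$$\Psi_\omega(z)=\int\frac{zx}{1-zx}\,d\omega\quad(z<0),\qquad\mathsf S_\omega(w)=\frac{1+w}w\,\Psi_\omega^{-1}(w)\quad(-1<w<0).$$
The transform $\mathsf S$ is multiplicative under $\boxtimes$ [5]. We have $\Psi_\nu(-1/s)=sg-1$ and $\Psi_{\check\nu}(-s)=-sg$. Thus (20) gives
$$\mathsf S_\nu(w)=c_\alpha^{-\alpha}(-w)^{\alpha-1},\qquad\mathsf S_{\check\nu}(w)=c_\alpha^\alpha(1+w)^{1-\alpha}.$$
It follows that $\Psi_\mu^{-1}(w)=-\big(\frac{-w}{1+w}\big)^\alpha$. Equivalently,
$$\int\frac{d\mu(x)}{s+x}=\frac{s^{1/\alpha-1}}{1+s^{1/\alpha}}.$$
Stieltjes inversion gives (10). ∎

### Proof of Theorem 3

*Step 1: the normalization.* For any admissible pair, $B^{-1}-n\sigma_n\Gamma_n$ has rank at most $6m=o(n)$. So the eigenvalue distribution of $B^{-1}/(n\sigma_n)$ converges to $\nu$. By Lemma 2(i), its spectrum stays away from zero. Lemma 3(i) now gives, a.s.,
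$$\sigma_n\operatorname{tr}B\to c_\alpha^{-\alpha},\qquad\frac{n\operatorname{tr}B^2}{(\operatorname{tr}B)^2}\to\alpha.\tag{22}$$
Since $h_n\operatorname{tr}B\to1$, we obtain $h_n/\sigma_n\to c_\alpha^\alpha$.

*Step 2: the bulk.* By (4), the $\widehat\rho_{n,j}$ are $n/(n-1)$ times the singular values of $G^{1/2}SG^{-1/2}$. Replacing $S$ by $U$ is a rank-one change. By Lemma 2(ii) and the min–max principle, replacing $G$ by $\widetilde G$ multiplies each singular value by $1+O(\eta)$. By (21), replacing $\widetilde G$ by $n\sigma_n\Gamma_n$ changes the counting function by $o(n)$. So Lemma 3(ii) proves the convergence to $\mu_\alpha$.

Integration of (10) gives $\mu_\alpha(x,\infty)=\frac\alpha\pi\arg(x^{1/\alpha}+e^{i\pi/\alpha})$. This equals $y\in(0,1)$ at
$$x=\left(\frac{\sin(\pi(1-y)/\alpha)}{\sin(\pi y/\alpha)}\right)^\alpha.$$
The empirical quantiles converge to this continuous function, locally uniformly on $(0,1)$. By A5, (11) therefore holds a.s. on $n/i\le j\le(1-\delta)n$, for every fixed integer $i$.

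Choose $n_1<n_2<\cdots$ so that, with probability at least $1-2^{-i}$, the relative error on this range is at most $1/i$ for all $n\ge n_i$. Put $\ell_n=\lceil n/i\rceil$ for $n_i\le n<n_{i+1}$. Then $\ell_n=o(n)$ is nonrandom. By the Borel–Cantelli lemma, (11) holds a.s. uniformly on $\ell_n\le j\le(1-\delta)n$.

*Step 3: the indices $j\le\ell_n$.* On this range, the expression in large parentheses in (11) tends uniformly to $1/c_\alpha$. By Step 1, it suffices to show that $h_n\widehat\rho_{n,j}^{\,2}/\sigma_j\to1$ uniformly.

Use the pair (17) for this $\ell_n$. By (8) and the min–max principle, $s_j(\Pi_mJ_n)^2=(1+o(1))\sigma_j$ uniformly in $j\le m$. By Lemma 1(a) and A5,
$$\|(I-\Pi_m)J_n\|^2\lesssim\frac{\tau_m+n\sigma_m}n\lesssim\sigma_m,\qquad h_n\|\rho\mathbf X\mathbf X^+\|^2\lesssim\sigma_m.\tag{23}$$
Since $m/\ell_n\to\infty$, we have $\sigma_m=o(\sigma_{\ell_n+1})$. Thus the sum of the first two terms on the right of (18) has $j$th singular value $(1+o(1))\sqrt{\sigma_j}$, uniformly in $j\le\ell_n+1$.

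The third term has rank one. By interlacing,
$$(1-o(1))\,\sigma_{j+1}\le h_n\widehat\rho_{n,j}^{\,2}\le(1+o(1))\,\sigma_{j-1},\qquad2\le j\le\ell_n.$$
Since $\sigma_{j\pm1}/\sigma_j\to1$, the relative error on $j_0\le j\le\ell_n$ is eventually as small as we wish if $j_0$ is large. Theorem 2(i) covers the finitely many $j<j_0$. ∎

### Proof of Theorem 4

Choose $\gamma\in(\alpha,2b-2)$. Put $m=\lceil n^{1/2-\theta}\rceil$ and $\eta=n^{-1/2-\theta}$. For small $\theta>0$, we have $\rho_{m+1}(n/m)^{\gamma/2}\lesssim\eta$ and $\sigma_m=o(n^{-1/2})$. Then choose $p$ so small that $N=o(\sqrt n)$. This pair is admissible. Let $F_0$ be the span of the finitely many vectors $f$ under consideration.

Apply the adjoint of (18) to $f\in F_0$. The three terms on the right have norms $O(1)$, $o(n^{-1/2})$ and $O_P(n^{-1/2})$. Up to sign, the inner product of the first and third is $\langle X_n,f\rangle\,h_nu_{n-1}^\top G^{-1}e_f$. By independence, $u_{n-1}^\top Be_f=O_P(1/\tau_n)$. The second bound in (7) then shows that this inner product is $O_P(\sqrt N/n)$. Using Lemma 2(i) and the first bound in (7), we get
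$$\langle\widehat\Sigma_nf,f\rangle=h_ne_f^\top G^{-1}e_f+o_P(n^{-1/2})=\frac{e_f^\top Be_f}{\operatorname{tr}B}+o_P(n^{-1/2}).$$

Let $w_1,\dots,w_n$ be the eigenvalues of $B/\operatorname{tr}B$. Conditionally on $B$, and jointly in $f\in F_0$, the last fraction has the law of $\sum_iw_i\langle\varepsilon_i',f\rangle^2$, with independent $\varepsilon_i'\sim\mathcal N(0,\Sigma)$. By Lemma 2(i) and (22), a.s.,
$$\sum_iw_i=1,\qquad\max_iw_i\lesssim1/n,\qquad n\sum_iw_i^2\to\alpha.$$
The covariance of $\langle\varepsilon_i',f\rangle^2$ and $\langle\varepsilon_i',f'\rangle^2$ is $2\langle\Sigma f,f'\rangle^2$. Lyapunov's theorem proves the first assertion.

Finally, (8), (18) and (23), which also holds for the present $m$, give
$$\|\widehat\Sigma_n-\Sigma\|=O_P\big(\sqrt{m/n}+\sqrt{\sigma_m}\big)=o_P(n^{-1/4}).$$
For a simple eigenvalue, the first-order perturbation expansion is
$$h_n\widehat\rho_{n,j}^{\,2}-\sigma_j=\langle(\widehat\Sigma_n-\Sigma)v_j,v_j\rangle+O\big(\|\widehat\Sigma_n-\Sigma\|^2\big).$$
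The second assertion follows from the first with $f=v_j$. ∎
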